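\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CE}{\mathcal{E}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Gam}{\Gamma_{G_L,d_2}}

\title{A Pigeonhole Proof of the Error Bound for Kantorovich--Wasserstein
Distances on Reduced Flow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the theorem of Bassetti, Gualandi and
Veneroni on the error made when the Euclidean Wasserstein distance of order one
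between $N\times N$ histograms is computed on a network whose edges span at most
$L$ rows and columns. The original proof uses the arithmetic of Farey sequences
and a minimization in two variables. Ours uses the pigeonhole principle and a
projection on a line. We also settle the range of the theorem. The upper bound
holds on every grid. The lower bound and the asymptotic expansion hold for
$N\ge 2L+1$, and both are false for $N\le 2L$.
\end{abstract}

\section{Introduction}
The transportation problem of Monge and Kantorovich provides a standard way to
compare two histograms. In its direct formulation it has one variable for each
pair of bins, which is prohibitive for images of ordinary size. Bassetti,
Gualandi and Veneroni \cite{BGV} reduce it to a minimum cost flow problem on a
sparse network $G_L$, in which mass moves by at most $L$ rows and columns at a
time. Their main theorem \cite[Theorem~3.4]{BGV} gives two-sided bounds on the
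worst relative error for the Euclidean ground distance, and the two bounds agree
up to $O(L^{-6})$.

In this paper, we simplify the proof of that theorem. The difficulty is to reach
a prescribed lattice point \emph{exactly}, with short integer steps that all
point in nearly the same direction. We first ignore integrality and write the
displacement as a sum of copies of $(1,j/L)$ and $(1,(j+1)/L)$, which takes one
division with remainder. The pigeonhole principle then groups these fractional
steps into short integer steps, and grouping cannot increase the length.

\paragraph{Related Works}
Lattice networks whose directions form a Farey sequence go back to Montanari
\cite{Montanari}. The proof in \cite{BGV} is of this type. It invokes the
determinant identity for consecutive Farey fractions, deduces that a lattice
vector is a nonnegative integer combination of two adjacent directions, and
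minimizes a ratio of lengths in two variables. It then compares the Farey angles
with the angles between the vectors $(1,j/L)$. We use the latter vectors as the
steps themselves, so the Farey sequence, the integer decomposition and the
comparison of angles are not needed.

The constant in the upper bound is also known in digital geometry. Hajdu, Hajdu
and Tijdeman \cite{HHT}, following Verwer and others, prove that the upper limit
of the ratio of network distance to Euclidean distance, as the latter tends to
infinity, is $(1+(\sqrt{L^2+1}-L)^2)^{1/2}$. They use the steps $(L,j)$ and
$(L,j+1)$, and our starting decomposition is a rescaled form of theirs. Those
steps reach only points whose abscissa is a multiple of $L$. This suffices for
the limit, whereas the theorem of \cite{BGV} concerns every pair of points. In
path planning, Hew \cite{Hew} bounds the loss caused by short steps on grids with
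obstacles, and Kramm et al.\ \cite{Kramm} treat a different family of
neighborhoods.

Our two tools are classical. The first is that any $L$ integers contain a
nonempty block whose sum is divisible by $L$; see the chapter on the pigeonhole
principle in \cite{AZ}. The second is the reverse triangle inequality obtained by
projecting on the bisector of a sector; see, e.g., \cite{Wilf}. Both are proved
below where they are used. The test vector $(2L,1)$ for the lower bound comes
from \cite{BGV}. Our contribution is the use of the first tool to group
fractional steps, which we have not seen in this setting, together with the exact
range of the theorem.

\paragraph{Outline}
Section~\ref{sec:back} contains the definitions. In Section~\ref{sec:main} we
state the theorem, prove it without appeal to any outside result
(Section~\ref{ssec:proof}), and show that its range cannot be enlarged
(Section~\ref{ssec:small}). Section~\ref{sec:flow} recalls how the theorem
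translates into an estimate for histograms.

\section{Background}\label{sec:back}

\subsection{Reduced networks}
Let $N\ge2$ and $L\ge1$ be integers. The bins are the points of
$\CL_N=\{0,\dots,N-1\}^2$, with the Euclidean distance
$d_2(\bx,\by)=|\by-\bx|$. The directed graph $G_L$ has vertex set $\CL_N$, and it
has an edge of length $d_2(\bx,\by)$ from $\bx$ to $\by$ whenever $\by-\bx$
belongs to
\[
 V_L:=\{(p,q)\in\Z^2:\ |p|\le L,\ |q|\le L,\ \gcd(p,q)=1\}.
\]
Let $c_{G_L}(\bx,\by)$ be the length of a shortest path from $\bx$ to $\by$ in
$G_L$. The quantity to be estimated, which depends on both $L$ and $N$, is
\[
 \Gam:=\max\left\{1-\frac{d_2(\bx,\by)}{c_{G_L}(\bx,\by)}:\
 \bx,\by\in\CL_N,\ \bx\ne\by\right\}.
\]

\subsection{Kantorovich distance and minimum cost flows}
For probability vectors $\mu,\nu$ on $\CL_N$, the Kantorovich distance
$\CW_{d_2}(\mu,\nu)$ is the minimum of $\sum\pi(\bx,\by)d_2(\bx,\by)$ over all
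plans $\pi\ge0$ with marginals $\mu$ and $\nu$. It is approximated by
$F_{G_L,d_2}(\mu-\nu)$, the minimum of $\sum f(\bx,\by)d_2(\bx,\by)$ over all
flows $f\ge0$ on the edges of $G_L$ with net outflow $\mu(\bx)-\nu(\bx)$ at each
vertex $\bx$. The largest relative error of this approximation is exactly $\Gam$
(Proposition~\ref{prop:flow}).

\section{Error bound for the $L_2$ ground distance}\label{sec:main}

\subsection{Statement of the results}

\begin{theorem}[Bassetti, Gualandi and Veneroni]\label{thm:main}
For all $L\ge1$ and $N\ge2$,
\begin{equation}\label{eq:upper}
 \Gam\le c(L)\left(1-\frac{L}{\sqrt{1+L^2}}\right),\qquad
 c(L):=\left(2+\sqrt{2+\frac{2L}{\sqrt{1+L^2}}}\right)^{-1}.
\end{equation}
The function $c(L)$ is decreasing, and $0.25<c(L)<0.26$. If $N\ge2L+1$, then
\begin{equation}\label{eq:lower}
 \Gam\ge1-\frac{\sqrt{1+4L^2}}{L+\sqrt{1+L^2}}.
\end{equation}
As $L\to\infty$, uniformly in $N\ge 2L+1$,
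\begin{equation}\label{eq:asym}
 \Gam=\frac1{8L^2}-\frac{11}{128L^4}+O\left(\frac1{L^6}\right).
\end{equation}
\end{theorem}

In \cite{BGV} the theorem is stated for $1\le L<N-1$, and the assumption
$N\ge2L$ is added during the proof of the lower bound. The correct condition is
$N\ge2L+1$. Indeed, the next proposition shows that \eqref{eq:lower} and
\eqref{eq:asym} fail on all smaller grids, so Theorem~\ref{thm:main} covers every
case in which the original statement is true.

\begin{proposition}\label{prop:small}
If $2\le N\le2L$, then
\begin{equation}\label{eq:small}
 \Gam\le1-\sqrt{1-\frac1{4L^2+4}}<1-\frac{\sqrt{1+4L^2}}{L+\sqrt{1+L^2}}.
\end{equation}
The middle term equals $\frac1{8L^2}-\frac{15}{128L^4}+O(L^{-6})$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}
The following lemma says that the network does at least as well as any path made
of fractional steps.

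\begin{lemma}\label{lem:group}
Let $\bx,\by\in\CL_N$ and $\by-\bx=\bw_1+\dots+\bw_a$, where each $\bw_i$ has the
form $(1,k/L)$ with $k\in\{0,\dots,L\}$. Then
$c_{G_L}(\bx,\by)\le|\bw_1|+\dots+|\bw_a|$.
\end{lemma}

\begin{proof}
We split the $\bw_i$ into groups of at most $L$ terms, each with sum in $\Z^2$.
If $a\le L$, one group suffices. Otherwise, the second coordinates of the $L+1$
partial sums $\bw_1+\dots+\bw_i$, $0\le i\le L$, are multiples of $1/L$, so two
of them differ by an integer. The terms between these two partial sums form a
group. Remove it and repeat with the remaining terms, whose sum is still in
$\Z^2$.

The sum of a group is an integer vector $(p,q)\ne\mathbf 0$ with
$0\le q\le p\le L$, hence a positive integer multiple of an element of $V_L$.
Following these sums one after another gives a path from $\bx$ to $\by$ with
steps in $V_L$. It stays in $\CL_N$ because neither coordinate ever decreases.
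Its length is at most $\sum_i|\bw_i|$ by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
 \phi:=\tfrac12\arctan\tfrac1L,\qquad \tau:=\tan\phi=\sqrt{1+L^2}-L .
\]
Then $\cos2\phi=L/\sqrt{1+L^2}$ and $c(L)=1/(2+2\cos\phi)$, so the right-hand
side of \eqref{eq:upper} is $(1-\cos2\phi)/(2+2\cos\phi)=1-\cos\phi$.

\smallskip\noindent\emph{Upper bound.}
Let $\bx\ne\by$. By the symmetries of the square we may assume that
$\by-\bx=(a,b)$ with $0\le b\le a$. Divide with remainder: $Lb=ja+r$ with
$0\le r<a$. Then
\begin{equation}\label{eq:split}
 \by-\bx=(a-r)\bu+r\bv,\qquad
 \bu:=\Big(1,\frac jL\Big),\quad \bv:=\Big(1,\frac{j+1}L\Big).
\end{equation}
Here $0\le j\le L$, and $r=0$ if $j=L$, so Lemma~\ref{lem:group} applies. The
angle $2\psi$ between $\bu$ and $\bv$ satisfies
\begin{equation}\label{eq:angle}
 \tan2\psi=\frac{\det(\bu,\bv)}{\bu\cdot\bv}=\frac{L}{L^2+j(j+1)}\le\frac1L,
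\end{equation}
so $\psi\le\phi$. If $\be$ is the unit vector bisecting this angle, then
\begin{equation}\label{eq:proj}
 d_2(\bx,\by)\ge(\by-\bx)\cdot\be
 =\big((a-r)|\bu|+r|\bv|\big)\cos\psi
 \ge c_{G_L}(\bx,\by)\cos\psi .
\end{equation}
Hence $\Gam\le1-\cos\phi$, which is \eqref{eq:upper}.

\smallskip\noindent\emph{Lower bound.}
If $N\ge2L+1$, then $(2L,1)\in\CL_N$. Consider any path in $G_L$ from $(0,0)$ to
this point. Every step $(p,q)$ has length at least $p$. Some step has $q\ne0$,
and its length is at least $\sqrt{1+p^2}\ge p+\tau$, because $\sqrt{1+p^2}-p$ is
decreasing and $p\le L$. The path therefore has length at least
$2L+\tau=L+\sqrt{1+L^2}$. This proves \eqref{eq:lower}.

\smallskip\noindent\emph{Constants and expansion.}
As $L$ grows, $\phi$ decreases, and so does $c(L)$. From
$0<\tan\phi\le\sqrt2-1<5/12$ we get $12/13<\cos\phi<1$, that is,
$1/4<c(L)<13/50=0.26$.

Write the right-hand side of \eqref{eq:lower} as $1-\rho$, so that
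$\rho=\tau\sqrt{1+4L^2}$. Since $2L\tau=1-\tau^2$,
\begin{equation}\label{eq:rho}
 \rho^2=1-\tau^2+\tau^4=\frac{1+\tau^6}{1+\tau^2}=(1+\tau^6)\cos^2\phi .
\end{equation}
Thus the two bounds differ by $\rho-\cos\phi\le\tau^6/2<1/(128L^6)$. Finally,
$\phi=\frac1{2L}-\frac1{6L^3}+O(L^{-5})$ gives
\[
 1-\cos\phi=\frac{\phi^2}2-\frac{\phi^4}{24}+O(\phi^6)
 =\frac1{8L^2}-\frac{11}{128L^4}+O\left(\frac1{L^6}\right),
\]
and \eqref{eq:asym} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:small}}\label{ssec:small}
This subsection serves only to justify the condition $N\ge2L+1$.

\begin{proof}
Keep the notation of the previous proof, and put $s:=\sqrt{1+L^2}$, so that
$2s=\tau+\tau^{-1}$. The first inequality in \eqref{eq:small} amounts to
\[
 \eta:=1-\frac{d_2(\bx,\by)^2}{c_{G_L}(\bx,\by)^2}\le\frac1{4s^2}
 \qquad\text{for all }\bx\ne\by .
\]
If $j\ge1$, then $\eta\le\sin^2\psi$ by \eqref{eq:proj}, and \eqref{eq:angle}
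gives $2\sin\psi\le\tan2\psi\le L/(L^2+2)<1/s$, as required.

If $j=0$, then $Lb<a\le2L-1$, so $b\le1$. For $b=0$ we have $\eta=0$. For $b=1$
we have $r=L$ and $a=L+m$ with $1\le m\le L-1$. Lemma~\ref{lem:group} and
\eqref{eq:split} give $c_{G_L}(\bx,\by)\le m+s$, whence
\[
 \eta\le1-\frac{(m+L)^2+1}{(m+s)^2}=\frac{2m\tau}{(m+s)^2}.
\]
Since $s-m\ge1+\tau$ and $2m\tau<1$,
\[
 \frac{(m+s)^2}{2m\tau}=\frac{2s}{\tau}+\frac{(s-m)^2}{2m\tau}
 >(1+\tau^{-2})+(1+\tau^2)=4s^2 .
\]
This proves the first inequality. The second amounts to $1-\rho^2>1/(4s^2)$,
which follows from \eqref{eq:rho} and $\tau<1/2$:
\[
 \frac1{1-\rho^2}=\frac1{\tau^2}+\frac1{1-\tau^2}<\frac1{\tau^2}+2<4s^2 .
\]
For the expansion, substitute
$t=\frac1{4L^2+4}=\frac1{4L^2}-\frac1{4L^4}+O(L^{-6})$ in
$1-\sqrt{1-t}=\frac t2+\frac{t^2}8+O(t^3)$.
\end{proof}

\section{From shortest paths to minimum cost flows}\label{sec:flow}
For completeness, we recall the link with histograms, which is established in
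\cite[Section~4]{BGV} and was not used above. We need the flow decomposition
theorem \cite[Theorem~3.5]{AMO}: every nonnegative flow on a finite network is a
sum of nonnegative flows along directed cycles and along directed paths, where
each path leads from a vertex of positive net outflow to a vertex of negative net
outflow.

\begin{proposition}\label{prop:flow}
For all probability vectors $\mu\ne\nu$ on $\CL_N$, the relative error
\[
 \CE_{G_L}(\mu-\nu):=1-\frac{\CW_{d_2}(\mu,\nu)}{F_{G_L,d_2}(\mu-\nu)}
\]
lies in $[0,\Gam]$. It equals $\Gam$ for some pair of unit point masses.
\end{proposition}

\begin{proof}
Routing a plan $\pi$ along shortest paths gives a flow of cost
$\sum\pi\,c_{G_L}$. Conversely, decompose a flow into paths and cycles. Let
$\pi(\bx,\by)$ be the mass on the paths from $\bx$ to $\by\ne\bx$, and let
$\pi(\bx,\bx)=\min\{\mu(\bx),\nu(\bx)\}$. Then $\pi$ is a plan, and
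$\sum\pi\,c_{G_L}$ is at most the cost of the flow. Hence
$F_{G_L,d_2}(\mu-\nu)=\min_\pi\sum\pi\,c_{G_L}$. The bounds now follow from
$(1-\Gam)\,c_{G_L}\le d_2\le c_{G_L}$. For equality, place the two masses at a
pair of points attaining the maximum that defines $\Gam$.
\end{proof}

\section{Conclusion}
The upper bound of \cite{BGV} follows from a division with remainder, the
pigeonhole principle and one scalar product. The argument never has to identify
the edges of a shortest path, and this is why Farey sequences can be avoided. On
every grid, the flow on $G_L$ approximates the Kantorovich distance with relative
error at most $1-\cos(\frac12\arctan\frac1L)$. For $N\ge2L+1$, the worst error is
within $1/(128L^6)$ of this value.

\end{document}
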